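\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PX}{\mathcal{P}(\mathcal{X})}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\demo}{\hfill$\triangle$}

\title{A One-Point Proof of the Complexity of\\ Stochastic Frank-Wolfe on Probability Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu, Henderson and Pasupathy showed that the stochastic Frank-Wolfe recursion for a smooth convex functional of a probability measure has optimality gap $O(k^{-1})$ in expectation and $o(k^{-1+\delta})$ almost surely. We give a shorter proof with a smaller constant. The influence function at the new iterate has mean zero, so its value at the single point just added controls the whole step. This gives a pathwise bound in one line, and both rates follow from it. The proof needs no quadratic upper bound, no H\"older inequality and no martingale. Two short supplements give the stated constant under the less favorable normalization of total variation, and improve the almost sure rate to $O(k^{-1})$.
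\end{abstract}

\section{INTRODUCTION.}
Suppose a city must decide where to recruit volunteer first responders, and can evaluate a plan only by simulation. A plan is a probability measure on the city. A natural way to improve it is to estimate where one more volunteer would help most, and to move a little mass there. Yu, Henderson and Pasupathy~\cite{YHP} analyze this procedure for the general problem
\begin{equation}\label{P}
\min\ J(\mu)\quad\text{subject to}\quad \mu\in\PX, \tag{$P$}
\end{equation}
where $\PX$ is the set of Borel probability measures on a compact set $\X\subset\mathbb{R}^d$.

Their main result concerns convex, $L$-smooth objectives and the stochastic Frank-Wolfe (sFW) iterates $\mu_k$, run with step sizes $2/(k+2)$ and sample sizes of order $k^2$. Let $J^*:=\inf J$ and $\Delta_k:=J(\mu_k)-J^*$, and let $R$ be the total variation diameter of $\PX$. Theorems~2 and~3 of~\cite{YHP} assert that
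\begin{equation}\label{target}
\E[\Delta_k]\le\frac{4LR^2}{k+2}\quad(k\ge1),
\qquad k^{1-\delta}\Delta_k\to0\ \text{ a.s.}\quad(0<\delta<1).
\end{equation}
Our purpose is to prove~\eqref{target} more simply, under the same hypotheses.

\subsection{Summary and Contribution}
Total variation has two customary normalizations, which give $R=1$ and $R=2$. The definition in~\cite{YHP} is the first, while the proofs there require the second (Remark~\ref{rem:norm}). We cover both.
\begin{enumerate}
\item[(a)] We bound $\Delta_k$ along every path of the recursion by a single chain of inequalities (Lemma~\ref{lem:path}). It yields the almost sure rate in~\eqref{target} and the bound $\E[\Delta_k]\le6LR/(k+2)$ (Theorem~\ref{thm:main}). For $R=2$, this is~\eqref{target} with $3$ in place of $4$.
\item[(b)] Following the same point along the step, at the cost of one scalar integral, gives $\E[\Delta_k]\le4LR/(k+2)$ (Theorem~\ref{thm:const}). This is the bound in~\eqref{target} for $R=1$. It is half of what the argument in~\cite{YHP} delivers.
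\item[(c)] The pathwise bound also leads to $\Delta_k=O(k^{-1})$ almost surely, with no further assumption (Theorem~\ref{thm:as}). This is the rate named in the abstract of~\cite{YHP}, and it is stronger than the one proved there. Parts (a) and (b) do not depend on it.
\end{enumerate}

\subsection{Paper Organization}
Section~\ref{sec:lit} compares the argument with earlier ones, and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:det} proves the pathwise bound, Section~\ref{sec:sto} applies it to sFW, and Section~\ref{sec:conc} concludes.

\section{LITERATURE AND PERSPECTIVE.}\label{sec:lit}
The recursion goes back to Frank and Wolfe~\cite{FW}, and its open-loop step sizes to Dunn and Harshbarger~\cite{DH}. The shortest earlier proofs we know follow the pattern in Jaggi~\cite{Jaggi}; see also~\cite[Theorem~4.4]{Pokutta}. Hazan and Luo~\cite{HL} give the version with growing samples, and the proof in~\cite{YHP} is its counterpart for measures.

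That proof first integrates the Lipschitz condition along a segment to get a quadratic upper bound on $J$. It then exchanges the true and sampled derivatives, bounds their difference by H\"older's inequality, and solves the resulting recursion by induction. For the almost sure rate it constructs a supermartingale and identifies its limit. Weighted telescoping is a known substitute for the induction~\cite{FG,BG}, and it is standard to allow an additive error in the subproblem~\cite{Jaggi,DU}. We use both devices. Those analyses, however, also start from the quadratic bound.

\subsection{Why can the quadratic bound be dropped?}
We apply convexity at the \emph{new} iterate. This idea is not ours. It underlies the quasi-monotone method of Nesterov and Shikhman~\cite{NS} and Cutkosky's anytime online-to-batch conversion~\cite[Theorem~1]{Cutkosky}, which is the closest precedent for the first two steps of~\eqref{chain} below. Pokutta~\cite[Section~4.5]{Pokutta} uses the gradient at the new iterate to select Frank-Wolfe step sizes.

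It is also well known that convexity at the endpoint of a segment gives the quadratic bound with $L$ in place of $L/2$. Inserting this in the usual proof gives only $6LR^2/(k+2)$, which misses~\eqref{target}. Our observation is that no such loss is necessary on $\PX$. Since influence functions are centered, the linear term at the new iterate is a multiple of one function value. Smoothness bounds that value directly, so we never have to estimate the integral of an error against a difference of measures.

\section{PRELIMINARIES.}\label{sec:prelim}
Throughout, $\X$ has at least two points, and $J:\PX\to\mathbb{R}$ is convex, von Mises differentiable and $L$-smooth in the following sense. This is the setting of the convex theory in~\cite{YHP}.

\subsection{Definitions.}
\begin{definition}[Influence Function]
The \emph{influence function} $h_\mu(x)$ is the right derivative of $t\mapsto J((1-t)\mu+t\delta_x)$ at $t=0$. We call $J$ \emph{von Mises differentiable} if
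\begin{equation}\label{vm}
\lim_{t\downarrow0}\frac{J((1-t)\mu+t\nu)-J(\mu)}{t}=\int h_\mu\rmd\nu,\qquad\mu,\nu\in\PX .
\end{equation}
\end{definition}

\begin{definition}[$L$-Smoothness]
For $L>0$, we call $J$ \emph{$L$-smooth} if $\|h_\mu-h_\nu\|_\infty\le L\|\mu-\nu\|$ for all $\mu,\nu\in\PX$, where $\|\cdot\|$ is total variation. We write $R:=\sup_{\mu,\nu}\|\mu-\nu\|$ and $C:=LR$.
\end{definition}

\begin{remark}\label{rem:norm}
One may take $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$, so that $R=1$, or twice this quantity, so that $R=2$. The hypotheses below involve only $C$, which is unaffected by the choice. The constant $4LR^2$ in~\eqref{target} equals $4C$ or $8C$, respectively. The proofs in~\cite{YHP} use $|\int f\rmd(\mu-\nu)|\le\|f\|_\infty\|\mu-\nu\|$, which holds in general only for $R=2$. They therefore establish the bound $8C/(k+2)$. \demo
\end{remark}

\subsection{Basic Properties}
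Taking $\nu=\mu$ in~\eqref{vm} shows that $h_\mu$ is centered. By convexity, the quotient in~\eqref{vm} is at most $J(\nu)-J(\mu)$. Thus
\begin{equation}\label{tangent}
\int h_\mu\rmd\mu=0,\qquad \int h_\mu\rmd\nu\le J(\nu)-J(\mu).
\end{equation}
We need only one consequence of smoothness: moving a fraction $t$ of the mass to $x$ raises the influence at $x$ by at most $Ct$, that is,
\begin{equation}\label{onepoint}
h_{(1-t)\mu+t\delta_x}(x)\le h_\mu(x)+Ct,\qquad 0\le t\le1 .
\end{equation}
Since $h_{\delta_x}(x)=0$, the case $t=1$ gives $h_\mu\ge-C$. Taking the infimum over $\nu$ in~\eqref{tangent}, we obtain
\begin{equation}\label{gap}
-C\le\inf_{\X}h_\mu\le J^*-J(\mu).
\end{equation}
In particular, every optimality gap lies in $[0,C]$.

\section{DETERMINISTIC FW RECURSION.}\label{sec:det}
Let $\mu_0\in\PX$, let $x_1,x_2,\ldots$ be \emph{arbitrary} points of $\X$, and set
\begin{equation}\label{fw}
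\mu_{k+1}=(1-\eta_k)\mu_k+\eta_k\delta_{x_{k+1}},\qquad\eta_k=\frac{2}{k+2}. \tag{FW}
\end{equation}
Write $h_k:=h_{\mu_k}$. The \emph{selection error} at step $k$ is
\[
\xi_k:=h_k(x_{k+1})-\inf_\X h_k\ \ge0 .
\]
By~\eqref{gap}, we have $h_k(x_{k+1})\le\xi_k-\Delta_k$.

\begin{lemma}[Pathwise Bound]\label{lem:path}
Let $W_k:=2(k-1)(\xi_k+C\eta_k)$. Then
\begin{equation}\label{path}
n(n-1)\,\Delta_{n+1}\le\sum_{k=2}^nW_k,\qquad n\ge2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $h_{k+1}$ integrates to zero against $(k+2)\mu_{k+1}=k\mu_k+2\delta_{x_{k+1}}$. Hence, by~\eqref{tangent} at $\mu_{k+1}$ and then~\eqref{onepoint},
\begin{equation}\label{chain}
k(\Delta_{k+1}-\Delta_k)\ \le\ -k\int h_{k+1}\rmd\mu_k\ =\ 2h_{k+1}(x_{k+1})\ \le\ 2(\xi_k-\Delta_k+C\eta_k).
\end{equation}
Multiplying by $k-1$ gives $k(k-1)\Delta_{k+1}-(k-1)(k-2)\Delta_k\le W_k$. Sum over $2\le k\le n$.
\end{proof}

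If every subproblem is solved exactly, then $\xi_k=0$, and $W_k=4C\frac{k-1}{k+2}\le4C\frac{n}{n+3}$ for $k\le n$. Together with $\Delta_1,\Delta_2\le C$, the lemma then gives $\Delta_k\le4C/(k+2)$ for all $k\ge1$. For $R=2$, this is the deterministic bound $2LR^2/(k+2)$ of~\cite[Theorem~1]{YHP}.

\section{STOCHASTIC FW RECURSION.}\label{sec:sto}
Suppose now that $h_\mu$ is observed through a random function $H_\mu(\cdot,Y)$ satisfying $\E[H_\mu(x,Y)]=h_\mu(x)$. Let $H_{\mu,m}$ be the average of $m$ independent copies of it. The stochastic recursion is~\eqref{fw} with
\begin{equation}\label{sfw}
x_{k+1}\in\operatorname*{arg\,min}_{x\in\X}H_{\mu_k,m_{k+1}}(x), \tag{sFW}
\end{equation}
where the sample is drawn independently of the history $\F_k$ that produced $\mu_k$. As in~\cite{YHP}, it is understood that the minimum is attained and that the random quantities involved are measurable. The sampling hypotheses of~\cite{YHP} are that, for some $c_0<\infty$,
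\begin{equation}\label{clt}
\E\|H_{\mu,m}-h_\mu\|_\infty\le\frac{c_0}{\sqrt m}\quad\text{for all }\mu\text{ and }m,
\qquad m_k\ge\Big(\frac{c_0(k+2)}{LR}\Big)^2 .
\end{equation}

The next lemma is the familiar bias estimate for sample-average approximation; compare~\cite[Chapter~5]{SDR}.

\begin{lemma}[Selection Error]\label{lem:sel}
Under~\eqref{clt}, we have $\E[\xi_k\mid\F_k]\le C/(k+3)$.
\end{lemma}

\begin{proof}
Fix the history, and put $H:=H_{\mu_k,m_{k+1}}$ and $e_k:=\|H-h_k\|_\infty$. For every $y\in\X$,
\begin{equation}\label{sel}
h_k(x_{k+1})\le H(x_{k+1})+e_k\le H(y)+e_k .
\end{equation}
The right side has mean at most $h_k(y)+C/(k+3)$. Take the infimum over $y$.
\end{proof}

\begin{theorem}[Complexity]\label{thm:main}
Suppose $J$ is convex and $L$-smooth, and~\eqref{clt} holds. Then the \eqref{sfw} iterates satisfy
\[
\E[\Delta_k]\le\frac{6LR}{k+2}\quad(k\ge1),\qquad k^{1-\delta}\Delta_k\to0\ \text{ a.s.}\quad(0<\delta<1).
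\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sel}, $\E[W_k]\le6C\frac{k-1}{k+2}\le6C\frac{n}{n+3}$ for $2\le k\le n$. So~\eqref{path} gives $\E[\Delta_{n+1}]\le6C/(n+3)$ for $n\ge2$. The remaining cases follow from $\Delta_1,\Delta_2\le C$.

The non-negative series $S:=\sum_{k\ge2}k^{-1-\delta/2}W_k$ has finite mean, so it is finite almost surely. By~\eqref{path}, $n(n-1)\Delta_{n+1}\le n^{1+\delta/2}S$, which gives the second claim.
\end{proof}

This proves all of~\eqref{target} when $R=2$, and its almost sure part in either normalization.

\subsection{The Constant When $R=1$}
The chain~\eqref{chain} charges the whole step at the slope found at its end. Integrating the slope instead improves $6$ to $4$.

\begin{theorem}[Refined Constant]\label{thm:const}
Under the hypotheses of Theorem~\ref{thm:main}, $\E[\Delta_k]\le4LR/(k+2)$ for all $k\ge1$. Hence~\eqref{target} holds in both normalizations.
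\end{theorem}

\begin{proof}
The claim is that $\E[\Delta_k]\le2C\eta_k$. It holds for $k\le2$ because $\Delta_k\le C$. Assume it for some $k\ge2$, and write $\eta:=\eta_k\le\frac12$, $x:=x_{k+1}$ and $\nu_t:=(1-t)\mu_k+t\delta_x$.

Since $\nu_{t+s}=\nu_t+\frac{s}{1-t}(\delta_x-\nu_t)$, the convex function $t\mapsto J(\nu_t)$ has the finite right derivative $h_{\nu_t}(x)/(1-t)$ on $[0,1)$. By~\eqref{onepoint},
\[
\Delta_{k+1}\le\Delta_k+\int_0^\eta\frac{\xi_k-\Delta_k+Ct}{1-t}\rmd t .
\]
The right side is affine and non-decreasing in both $\xi_k$ and $\Delta_k$, because $\int_0^\eta(1-t)^{-1}\rmd t\le1$. Take expectations, and insert $\E[\xi_k]\le C\eta/2$ and $\E[\Delta_k]\le2C\eta$:
\[
\E[\Delta_{k+1}]\le2C\eta-C\int_0^\eta\frac{\frac32\eta-t}{1-t}\rmd t
\le2C\eta-C\eta^2=\frac{4C(k+1)}{(k+2)^2}\le\frac{4C}{k+3}. \qedhere
\]
\end{proof}

\subsection{More on Almost Sure Convergence}
The proof of~\eqref{target} is complete, and this subsection goes beyond it. By~\eqref{path}, $n\Delta_{n+1}$ is at most the average of $W_2,\ldots,W_n$, so a strong law will remove the $\delta$. We use Chow's strong law~\cite[Theorem~2.18]{HH}: if martingale differences $D_k$ satisfy $\sum_kk^{-p}\,\E|D_k|^p<\infty$ for some $p\in[1,2]$, then $n^{-1}\sum_{k\le n}D_k\to0$ almost surely. The required moment comes from~\eqref{clt}, by the classical argument that the central limit theorem in a Banach space forces a weak second moment~\cite[Chapter~10]{LT}. For a different recursion, in which the randomness comes from sampled subspaces, an almost sure $O(k^{-1})$ rate is obtained in~\cite{PPT}.

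\begin{theorem}[Almost Sure $O(k^{-1})$ Rate]\label{thm:as}
Under the hypotheses of Theorem~\ref{thm:main}, $\limsup_{k\to\infty}k\Delta_k\le6LR$ almost surely.
\end{theorem}

\begin{proof}
We may assume $c_0>0$, since otherwise $\xi_k=0$ almost surely. Fix $\mu$ and $m$, and let $B_1,\ldots,B_N$ be independent copies of $B:=\sqrt m\,(H_{\mu,m}-h_\mu)/c_0$. By~\eqref{clt} with sample size $jm$, a sum of $j$ of them has expected norm at most $\sqrt j$. Let $\varepsilon_1,\ldots,\varepsilon_N$ be independent uniform signs, independent of the $B_i$. Then $B_i=\E_\varepsilon[\varepsilon_i\sum_j\varepsilon_jB_j]$ for each $i$. Grouping the terms by sign, we get
\[
\E\max_{i\le N}\|B_i\|_\infty\le\E\Big\|\sum_{j\le N}\varepsilon_jB_j\Big\|_\infty
\le\max_{0\le j\le N}\big(\sqrt j+\sqrt{N-j}\big)\le\sqrt{2N}.
\]
Let $t>0$. If $q:=\mathbb{P}(\|B\|_\infty>t)>0$, choose $N=\lceil1/q\rceil\le2/q$. Then $\max_i\|B_i\|_\infty>t$ with probability at least $1-e^{-1}>\frac12$. Hence $t/2\le2/\sqrt q$, that is, $q\le16/t^2$.

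Now put $Z_k:=(k+3)\xi_k/C$. By~\eqref{sel} we have $\xi_k\le2e_k$, so $Z_k\le2\sqrt{m_{k+1}}\,e_k/c_0$. Conditioning on $\F_k$ gives $\mathbb{P}(Z_k>t)\le64/t^2$, and therefore $\sup_k\E[Z_k^{3/2}]<\infty$. Chow's law thus applies to $Z_k-\E[Z_k\mid\F_k]$ with $p=3/2$. Since $\E[Z_k\mid\F_k]\le1$ by Lemma~\ref{lem:sel}, we obtain $\limsup_nn^{-1}\sum_{k\le n}Z_k\le1$ almost surely. Finally, $W_k\le2CZ_k+4C$, and~\eqref{path} gives the claim.
\end{proof}

\begin{remark}[Convergence of the Measures]
Theorem~3 of~\cite{YHP} adds that $\mu_k\to\mu^*$ weakly, almost surely, if $J$ has a unique minimizer $\mu^*$. When $J$ is weakly lower semicontinuous, this follows at once from $\Delta_k\to0$: the space $\PX$ is weakly compact and metrizable, and every limit point of $(\mu_k)$ minimizes $J$. The proof in~\cite{YHP} also uses lower semicontinuity, inferring it from convexity. The following example shows that it must be assumed.

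Take $\X=[0,1]$ and $J(\mu)=\int f\rmd\mu$, where $f(0)=1$, $f(1)=0$, and $f(x)=x$ otherwise. This $J$ is linear and smooth with $C=1$, and $\delta_1$ is its unique minimizer. Let $Y$ be uniform on $[-1,1]$, and let
\[
H_\mu(x,Y)=h_\mu(x)-Y(1+\sqrt x)\,\mathbf{1}\{0<x<1\}.
\]
The first condition in~\eqref{clt} holds with $c_0=2$. If the sample mean $s$ of the $Y$'s is positive, the selected point is $s^2/4\le\frac14$, and otherwise it is $1$. So $\E\int x\rmd\mu_k\le\frac58$ for all $k\ge1$, which rules out almost sure weak convergence to $\delta_1$. \demo
\end{remark}

\section{CONCLUDING REMARKS.}\label{sec:conc}
Smoothness entered only through the one-sided, one-point condition~\eqref{onepoint}. All three theorems therefore hold under that condition alone, with its constant $C$ in place of $LR$. They need neither a metric on $\PX$ nor the existence of a minimizer. We have not revisited the fixed-step, central limit and nonconvex results of~\cite{YHP}. The last of these lies outside the present argument, since the first inequality in~\eqref{chain} is convexity.

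\end{document}
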